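# Sharp Width- and Depth-Free Guarantees for Dropout-Based Rashomon Set Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rashomon set consists of the models whose loss is nearly minimal, and applying dropout to a trained network is a cheap way to sample from it. The existing guarantee for this method, due to Hsu, Li, Hu and Chen, multiplies the product of the squared Frobenius norms of the weights by $\rho^{-1}((1+m\alpha)^K-1)$. Here $m$ is the width, $K$ the depth, $\alpha$ the variance of Gaussian dropout and $\rho$ the failure probability. We remove the width for every $\alpha$, and for $\alpha\le1/2$ we also remove the depth from this factor. In that range we determine the worst-case deviation on the logarithmic scale, with the exact leading constant as $\rho\to0$, uniformly in $K$ and $\alpha$. The main tool is a sharp triangle inequality for moments of order less than one of non-centered Gaussian sums. We also show that the earlier loss bound omits a necessary term, and we determine the worst case for Bernoulli dropout up to a constant factor.

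## 1 Introduction

Many models can fit a dataset almost equally well. Breiman [2001] called this the Rashomon effect, and the models in question form the Rashomon set [Semenova et al., 2022]. Their disagreement on individual samples is known as predictive multiplicity [Marx et al., 2020; Hsu and Calmon, 2022]. Estimating it requires many members of the set, which are expensive to obtain by re-training.

Hsu et al. [2024] proposed to obtain them by applying dropout to a single trained network. Their main theorem (Proposition 4 there) considers an empirical risk minimizer $W^*$ with $K$ layers, width $m$ and $\|W_k^*\|_F^2\le M$. It asserts that under Gaussian dropout of variance $\alpha$, with probability at least $1-\rho$,
$$
L(W_D^*)-L(W^*)\le \rho^{-1}\big((1+m\alpha)^K-1\big)\cdot M^K\,\frac1n\sum_{i=1}^n\|x_i\|^2 . \tag{1}
$$
The second factor fixes the scale of the outputs, and homogeneity makes it unavoidable. The first factor is the cost of dropout. It grows polynomially with the width and exponentially with the depth, and no lower bound accompanies it.

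In this paper we determine that cost. A second-moment calculation already replaces $m$ by $1$, but leaves the exponential growth in $K$. We show that for $\alpha\le1/2$ the first factor can be replaced, at every depth and width, by
$$
\big(1+\rho^{-1/s_*}\big)^2,\qquad\text{where } s_*\in(3/4,1) \text{ solves } \mathbb E|Z|^{s_*}=1,\quad Z\sim\mathcal N(1,\alpha).
$$
The exponent is optimal. This is one regime of a two-sided estimate that holds uniformly in $K$ and $\alpha\le 1/2$ (Proposition 4 below, our main result). In the opposite regime of small noise, the optimal factor is asymptotic to $2K\alpha\log(1/\rho)$. When $L(W^*)>0$, our loss bounds contain a cross term that is absent from (1). The term is necessary: we give a ReLU network at a global minimum for which (1) is false.

All proofs are in the Appendix.

## 2 Background and related work

Fix a dataset $\{(x_i,y_i)\}_{i=1}^n$. Vector-valued functions on the inputs form a Euclidean space with norm $\|f\|_n^2=\frac1n\sum_i\|f(x_i)\|^2$. In particular, $\|x\|_n^2=\frac1n\sum_i\|x_i\|^2$. Unless stated otherwise, $L$ is the mean square error $\|h_W-y\|_n^2$ or the Brier score $\|\mathrm{softmax}(h_W)-y\|_n^2$. We write $g$ for a standard Gaussian variable and $c,C$ for positive absolute constants, which may change between occurrences.

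**The Rashomon set.** For an empirical risk minimizer $W^*$ and $\epsilon\ge0$, the Rashomon set is
$$\mathcal R(W^*,\epsilon)=\{W: L(W)\le L(W^*)+\epsilon\}.$$
Dropout sampling of this set remains in use, for example in Baltz et al. [2026]. We know of no later sharpening of (1).

**Perturbations of networks.** Norm-based perturbation bounds and noise stability underlie the generalization results of Neyshabur et al. [2018] and Arora et al. [2018]. Golowich et al. [2018] studied whether Rademacher complexity depends on depth once the product of Frobenius norms is fixed, and we use "depth-free" in the same sense. Shevchenko and Mondelli [2020] prove dropout stability for networks trained in the mean-field regime. Caprio and Mukherjee [2022] prove concentration for stochastic networks under boundedness or martingale assumptions on the layers. Manita et al. [2022] and Yao [2026] construct networks that tolerate dropout by averaging redundant copies. We use such averaging in our lower bounds.

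**Random products.** The closest general tool is the moment bound of Huang et al. [2020, Theorem 5.1] for products of independent random matrices, which applies to linear networks. It concerns moments of order at least two and is exponential in the accumulated variance. Proposition 2(i) below is a routine adaptation of their recursion. The growth of second moments under dropout is also familiar from signal propagation [Pretorius et al., 2018]. The equation $\mathbb E|Z|^s=1$ is the classical source of power-law tails in random recursions [Kesten, 1973; Goldie, 1991], and Gürbüzbalaban and Hu [2020] preserve fractional moments in networks with i.i.d. Gaussian weights. Our weights are arbitrary, so we must find the worst case of a fractional moment over all weight matrices.

## 3 The Rashomon set under dropout

### 3.1 Formulation of the problem

We use the model of Hsu et al. [2024]:
$$
h_W(x)=W_K^\top\sigma\big(W_{K-1}^\top\cdots\sigma(W_1^\top x)\cdots\big),\qquad W_k\in\mathbb R^{m_{k-1}\times m_k}.
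$$
The activation $\sigma$ is $1$-Lipschitz in the Euclidean norm and satisfies $\sigma(0)=0$, a condition their proof also uses. The dropout weights are $W_D^*=(D_kW_k^*)_{k\le K}$, where the $D_k$ are diagonal and all their diagonal entries are i.i.d. These entries have law $\mathcal N(1,\alpha)$ with $\alpha>0$, except in Section 3.5. Put
$$
\Delta=\|h_{W_D^*}-h_{W^*}\|_n,\qquad B_{\rm op}=\|x\|_n\prod_k\|W_k^*\|_{\rm op},\qquad B_F=\|x\|_n\prod_k\|W_k^*\|_F .
$$
We assume $B_F>0$, since otherwise $\Delta=0$. Under the hypothesis of (1), $B_{\rm op}^2\le B_F^2\le M^K\|x\|_n^2$.

Softmax is $1$-Lipschitz, so for both losses the triangle inequality gives $\sqrt{L(W_D^*)}\le\sqrt{L(W^*)}+\Delta$. Hence
$$
\Delta\le t\quad\Longrightarrow\quad W_D^*\in\mathcal R\Big(W^*,\;t^2+2t\sqrt{L(W^*)}\Big). \tag{2}
$$
A loss that is $\Lambda$-Lipschitz in the network output increases by at most $\Lambda\Delta$. This covers the unsquared Brier score ($\Lambda=1$) and cross-entropy ($\Lambda=\sqrt2$). None of our upper bounds uses the optimality of $W^*$.

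Let $Q(K,\alpha,\rho)$ be the infimum of all $t\ge0$ such that, for the mean square error,
$$
\Pr\Big\{\sqrt{L(W_D^*)}\le\sqrt{L(W^*)}+tB_F\Big\}\ge1-\rho \tag{3}
$$
for all widths, activations, datasets and minimizers $W^*$ of depth $K$. Thus $Q^2$ plays the role of the first factor in (1).

Our lower bounds use *averaging networks*. Let $m_K=1$, and let $\theta_k\in\mathbb R^{m_k}$ be the unit vector with equal positive entries. Take $W_k^*=\theta_{k-1}\theta_k^\top$, the identity activation and the single sample $(\theta_0,1)$. Then
$$
L(W^*)=0,\qquad B_{\rm op}=B_F=1,\qquad h_{W_D^*}(\theta_0)=\bar Z_1\cdots\bar Z_K, \tag{4}
$$
where $\bar Z_k$ is the average of the $m_{k-1}$ diagonal entries of $D_k$.

### 3.2 Linear models with Gaussian dropout

Consider one linear layer $W$ with rows $w_j$, applied to a function $f$ with coordinates $f_j$. Let $a_j=f_jw_j$, so that $\|a_j\|_n=\|f_j\|_n\|w_j\|$. Cauchy–Schwarz and the bound $\|w_j\|\le\|W\|_{\rm op}$ give
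$$
(DW)^\top f=\sum_jZ_ja_j,\qquad \sum_j\|a_j\|_n\le\|W\|_F\|f\|_n,\qquad\sum_j\|a_j\|_n^2\le\|W\|_{\rm op}^2\|f\|_n^2. \tag{5}
$$
So the Frobenius norm imposes an $\ell_1$ constraint on the coefficients of the noise. Write $\mu_s=\mathbb E|Z|^s$ for $Z\sim\mathcal N(1,\alpha)$.

**Proposition 1.** *Let $a_1,\dots,a_m$ be vectors in a Euclidean space, and let $Z_1,\dots,Z_m$ be i.i.d. $\mathcal N(1,\alpha)$. If $\alpha\le1/2$, then for every $s>0$,*
$$
\mathbb E\Big\|\sum_jZ_ja_j\Big\|^s\le\max\{1,\mu_s\}\Big(\sum_j\|a_j\|\Big)^s .
$$
*For $s\ge1$ this holds for every $\alpha$. No smaller constant works for all $m$.*

For $s\ge1$ this is Minkowski's inequality. In that range $\mu_s>1$, so iterating it over layers gives exponential growth. The content of the proposition is the range $s<1$, where convexity is unavailable. For $\alpha\le1/2$ there is a unique $s_*=s_*(\alpha)>0$ with $\mu_{s_*}=1$. It lies in $(3/4,1)$ and tends to $1$ as $\alpha\to0$ (Lemma A.2). At this exponent, the constant in Proposition 1 equals one.

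### 3.3 Extension to feed-forward neural networks

We first bound moments and then convert them to probabilities.

**Proposition 2.** *Every network of Section 3.1 satisfies:*

*(i) $\mathbb E\Delta^2\le\big((1+\alpha)^K-1\big)B_{\rm op}^2$.*

*(ii) $\mathbb E(1+\Delta/B_{\rm op})^r\le2\,(\mathbb EZ^{r+1})^K$ for every even integer $r\ge2$.*

*(iii) $\mathbb E\|h_{W_D^*}\|_n^s\le\max\{1,\mu_s\}^KB_F^s$ for all $(\alpha,s)$ covered by Proposition 1.*

*The constants in (i) and (iii) are optimal.*

**Proposition 3.** *Let $\rho\in(0,1)$. For every $\alpha>0$, with probability at least $1-\rho$,*
$$
\Delta\le B_{\rm op}\min\left\{\sqrt{\frac{(1+\alpha)^K-1}{\rho}},\ \ \exp\Big(\sqrt{2K\alpha\log(2/\rho)}+\tfrac32K\alpha\Big)-1\right\}. \tag{6}
$$
*If $\alpha\le1/2$, then at every depth and width, with probability at least $1-\rho$,*
$$
\Delta\le B_F\big(1+\rho^{-1/s_*}\big)\le B_F\big(1+\rho^{-4/3}\big). \tag{7}
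$$
*Each bound places $W_D^*$ in the Rashomon set given by (2).*

When $L(W^*)=0$, the bound (6) implies (1) for all values of the parameters. To illustrate (7), take $K=100$, $m=1000$, $\alpha=1/2$ and $\rho=0.05$. The first factor in (1) exceeds $10^{271}$, and it still exceeds $10^{18}$ when $m$ is replaced by $1$. The corresponding factor from (7) is less than $3100$.

Our main result identifies the worst case at all depths. For $\alpha\le1/2$ and $\ell>0$, define
$$
\Psi_{K,\alpha}(\ell)=\min_{s\ge s_*}\frac{K\log\mu_s+\ell}{s}.
$$

**Proposition 4.** *There is an absolute constant $C$ such that, for all $K\ge1$, $0<\alpha\le1/2$ and $\ell=\log(1/\rho)\ge C$,*
$$
\Big(1-\frac C{\sqrt\ell}\Big)\Psi_{K,\alpha}(\ell)\ \le\ \log\big(1+Q(K,\alpha,\rho)\big)\ \le\ \Big(1+\frac C{\sqrt\ell}\Big)\Psi_{K,\alpha}(\ell).
$$
*In particular, $\sup_KQ(K,\alpha,\rho)=\rho^{-1/s_*+o(1)}$ as $\rho\to0$, so the exponent $1/s_*$ in (7) is optimal. The lower bound already holds for minimizers of zero loss, with either the identity or the $\tanh$ activation.*

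Two examples explain the hypotheses of (7).

- *The Frobenius norm is needed.* Take $W_k^*=I_m$, the identity activation and the all-ones input. The law of large numbers gives $\Delta^2/B_{\rm op}^2\to(1+\alpha)^K-1$ as $m\to\infty$.
- *Some bound on $\alpha$ is needed.* Since $|Z|$ stochastically dominates $\sqrt\alpha|g|$ and $\mathbb E\log|g|=-0.635\ldots$, we have $\mathbb E\log|Z|>0$ for $\alpha\ge4$. The output (4) with all widths one then grows exponentially in $K$ almost surely.

### 3.4 The cross term in the loss

The proof of (1) applies the triangle inequality to squared norms, which drops the term $2t\sqrt{L(W^*)}$ in (2). Without that term the statement fails, even at an unconstrained global minimizer.

**Proposition 5.** *There are a two-layer ReLU network, a dataset of three samples and a global minimizer $W^*$ of the mean square error such that, for every constant $A$,*
$$
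\lim_{\alpha\to0}\Pr\{L(W_D^*)-L(W^*)\le A\alpha\}=0.
$$
*Consequently, for each $\rho\in(0,1)$, the assertion (1) is false for all sufficiently small $\alpha$.*

For small noise, the constants in (2) and (6) are also sharp. Take the averaging network with all widths one, with the identity or ReLU activation, and change its label to $1+b$ with $b\ge0$. It minimizes the loss subject to $\|W_k\|_F\le1$, and $L(W^*)=b^2$. Moreover,
$$\sqrt{L(W_D^*)}-b\ \ge\ 1-h_{W_D^*}(1).$$
As $\alpha\to0$, the right side divided by $\sqrt{K\alpha}$ converges in law to $g$. The upper $\rho$-quantile of $g$ is asymptotic to $\sqrt{2\log(1/\rho)}$, which matches (6).

### 3.5 Bernoulli dropout

Now let each diagonal entry be $0$ with probability $p\in(0,1)$ and $1$ otherwise. Define $Q_{\rm Ber}(K,p,\rho)$ by (3).

**Proposition 6.** *Every network of Section 3.1 satisfies $\mathbb E\Delta\le KpB_F$. For $\rho\le1/2$,*
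$$
\tfrac14\min\{1,Kp/\rho\}\le Q_{\rm Ber}(K,p,\rho)\le\min\{2,Kp/\rho\}.
$$

So the two mechanisms differ at small noise. The worst-case deviation has order $\sqrt{K\alpha\log(1/\rho)}$ for Gaussian dropout and $Kp/\rho$ for Bernoulli dropout.

## 4 Choosing dropout parameters for measuring predictive multiplicity

Multiplicity metrics are estimated from $T$ dropout models, all of which should belong to $\mathcal R(W^*,\epsilon)$. Put
$$
u=\log\left(1+\frac{\sqrt{L(W^*)+\epsilon}-\sqrt{L(W^*)}}{B_{\rm op}}\right).
$$
All $T$ Gaussian dropout models belong to the set with probability at least $1-\rho$ whenever
$$
\alpha\le\frac{u^2}{K\,(2\log(2T/\rho)+3u)}.
$$
Indeed, this condition gives $\frac32K\alpha\le u$ and $(u-\frac32K\alpha)^2\ge2K\alpha\log(2T/\rho)$, so (6) and a union bound apply. The admissible variance has no explicit dependence on the width and decreases only logarithmically in $T/\rho$. The same union bound applied to (1) requires $\alpha=O(\rho/(mKT))$ for fixed $\epsilon$ and fixed scale.

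## 5 Discussion

**Limitations.** The bounds are worst-case statements relative to a product of norms, which can be large for trained networks. The threshold $1/2$ comes from our proof, and we do not settle depth independence for $1/2<\alpha<4$. Proposition 4 is sharp for $\log(1+Q)$ but does not determine $Q$ within a constant factor in every regime. All upper bounds apply to ReLU, but we have not shown that $1/s_*$ is the optimal exponent for ReLU alone.

**Future directions.** It would be useful to find the largest variance at which a depth-free bound holds. For smooth activations, stationarity of $W^*$ should reduce the cross term in (2), and the sharp dependence on curvature remains to be found.

## Appendix A. Omitted proofs

### A.1 Useful lemmas

We repeatedly use Chebyshev's association inequality: reweighting a probability density by a decreasing function cannot increase the mean of an increasing function.

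The first lemma compares a Gaussian vector with a scalar.

**Lemma A.1.** *Let $N$ be a centered Gaussian vector with $\mathbb E\|N\|^2\le b^2$, and let $v$ be a fixed vector with $\|v\|\le a$. Then $\mathbb E\|v+N\|^{2k}\le\mathbb E(a+bg)^{2k}$ for all integers $k\ge0$.*

*Proof.* If $N$ has covariance $\Sigma$, the $j$th cumulant of $\|v+N\|^2$ is
$$2^{j-1}(j-1)!\,\big(\operatorname{tr}\Sigma^j+j\,v^\top\Sigma^{j-1}v\big).$$
It lies between $0$ and $2^{j-1}(j-1)!\,(b^{2j}+ja^2b^{2j-2})$, which is the $j$th cumulant of $(a+bg)^2$. Moments are polynomials in the cumulants with nonnegative coefficients. ∎

The second lemma measures how much a fractional moment falls when the variance is reduced. Put
$$
F_s(\beta)=\mathbb E|1+\sqrt\beta g|^s,\qquad c_s=\frac{s\,2^{s/2-1}\,\Gamma(\frac{1+s}2)}{\sqrt\pi}.
$$

**Lemma A.2.** *Let $0<\alpha\le1/2$. The equation $\mu_s=1$ has a unique positive root $s_*$. It lies in $(3/4,1)$ and tends to $1$ as $\alpha\to0$, and $\mu_s\ge1$ for $s\ge s_*$. If $s_*\le s<1$, $0<\tau<1$ and $\beta=\alpha\tau$, then*
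$$
F_s(\alpha)-F_s(\beta)\ge c_s\,\beta^{1+s/2}e^{-1/(2\beta)}\,\frac{1-\tau}{\tau(1+3\beta)}. \tag{A.1}
$$

*Proof.* The absolute moments of a Gaussian are [Winkelbauer, 2012]
$$
F_s(\beta)=(2\beta)^{s/2}\,\frac{\Gamma(\frac{1+s}2)}{\sqrt\pi}\ {}_1F_1\Big(-\frac s2;\frac12;-\frac1{2\beta}\Big).
$$
Differentiate term by term and apply Kummer's identity ${}_1F_1(a;b;-z)=e^{-z}{}_1F_1(b-a;b;z)$. This gives
$$
F_s'(\beta)=c_s\beta^{s/2-1}e^{-1/(2\beta)}\big(1-J(1/\beta)\big),\qquad J(x)=1-{}_1F_1\Big(\frac{s-1}2;\frac12;\frac x2\Big).
$$
For $0<s<1$, the power series of $J$ has no constant term and all its other coefficients are positive. So $F_s$ starts at $F_s(0)=1$, strictly decreases, and then increases.

After its constant term, the series for ${}_1F_1(-\frac38;\frac12;-1)$ alternates with decreasing terms. It is therefore at most
$$
1+\tfrac34-\tfrac5{32}+\tfrac{13}{384}-\tfrac{13}{2048}+\tfrac{377}{368640}<1.623 .
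$$
Since $\Gamma(7/8)/\sqrt\pi<0.615$, we get $F_{3/4}(1/2)<1$. Hence $\mu_{3/4}<1$ for all $\alpha\le1/2$. Also $\mu_0=1$, $\mu_1>1$, and $\log\mu_s$ is strictly convex in $s$. This gives the unique root, its location, and $\mu_s\ge1$ beyond it. For fixed $s<1$ we have $F_s(\alpha)<1$ for small $\alpha$, so $s_*\to1$.

For (A.1), set $x_0=1/\alpha\ge2$, $x_1=1/\beta$, and
$$
w(x)=x^{-1-s/2}e^{-x/2},\qquad U(x)=\int_x^\infty w,\qquad \nu(x)=\frac1{U(x)}\int_x^\infty z\,w(z)\,dz .
$$
A change of variables gives $F_s(\alpha)-F_s(\beta)=c_s\int_{x_0}^{x_1}w(1-J)$. In the same way, $F_s(\alpha)\ge F_s(0)$ gives $\int_{x_0}^\infty wJ\le U(x_0)$. Since $J(x)/x$ increases,
$$
\frac{\int_{x_0}^{x_1}wJ}{\int_{x_0}^\infty wJ}\le\frac{\int_{x_0}^{x_1}xw(x)\,dx}{\int_{x_0}^\infty xw(x)\,dx}=1-\frac{\nu(x_1)U(x_1)}{\nu(x_0)U(x_0)}.
$$
Combining these three facts,
$$
F_s(\alpha)-F_s(\beta)\ge c_s\,U(x_1)\,\frac{\nu(x_1)-\nu(x_0)}{\nu(x_0)} .
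$$
The quantity $\nu(x)-x$ is the mean of the density proportional to $(x+z)^{-1-s/2}e^{-z/2}$ on $z>0$. By the association inequality, it increases with $x$ and is at most $2$. So the last fraction is at least
$$\frac{x_1-x_0}{x_0+2}\ge\frac{1-\tau}{2\tau}.$$
Finally, $w(x_1+z)\ge w(x_1)e^{-(1+3\beta)z/2}$, so $U(x_1)\ge2w(x_1)/(1+3\beta)$. This proves (A.1). ∎

The third lemma will control the effect of the angles between the vectors $a_j$.

**Lemma A.3.** *Let $3/4\le s<1$, $0<\tau<1$, $0<\beta\le\tau/2$ and $\zeta=(\beta(1-\tau)^2)^{8/7}$. Let $\eta$ have density proportional to*
$$
\omega(\eta)=\eta^{-s/2}(1-\eta)^{(s-3)/2}e^{-\eta/(2\beta)}\quad\text{on }(0,1-\zeta).
$$
*If $0\le q\le1/2$ and $A\le\min\{1,\sqrt\tau(1+q)\}$, then $\mathbb E[\tau-A\eta+q(\eta^2-\beta\eta)]\ge0$.*

*Proof.* Since $\beta(1-\tau)^2\le2/27$, we have
$$
\zeta^{1/8}<0.69,\qquad\zeta<0.052. \tag{A.2}
$$
Write $\bar\eta=\mathbb E\eta$. The function $\eta(1-\eta)\omega(\eta)$ is nonnegative and vanishes at $0$. Its derivative is $\frac12\omega(\eta)\,[2-s-\eta-\eta(1-\eta)/\beta]$. Integrating, and using $\beta(2-s)\le5\tau/8$, we obtain
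$$
\mathbb E\eta^2-\beta\bar\eta\ge\bar\eta-\tfrac58\tau. \tag{A.3}
$$

*Step 1: $\bar\eta\le\max\{\tau,3/5\}$.* Write
$$
\frac{\bar\eta}{1-\bar\eta}=\frac{\mathbb E[\eta(1-\eta)]}{\mathbb E[1-\eta]}+H,\qquad H=\frac{\mathbb E\eta^2}{\mathbb E[1-\eta]} .
$$
The two terms are the means of the increasing functions $\eta$ and $\eta^2/(1-\eta)$ under the density proportional to $(1-\eta)\omega(\eta)$. By the association inequality, both can only increase when $s$ is replaced by $3/4$. By the same inequality, the first is then at most $5/12$, the mean of the $\mathrm{Beta}(5/8,7/8)$ law.

For the second, bound $\eta^{13/8}e^{-\eta/(2\beta)}$ by its maximum and use $(1-\zeta)/(2\beta)\ge0.94$:
$$
H\le\frac{\int_0^{1-\zeta}\eta^{13/8}e^{-\eta/(2\beta)}(1-\eta)^{-9/8}\,d\eta}{\int_0^{1-\zeta}\eta^{-3/8}e^{-\eta/(2\beta)}\,d\eta}
\le2\beta\,\frac{(\frac{13}{8e})^{13/8}\cdot8(\zeta^{-1/8}-1)}{\int_0^{0.94}z^{-3/8}e^{-z}\,dz}.
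$$
Here $(\frac{13}{8e})^{13/8}<0.434$. The last integral exceeds $1.1$, as follows from $e^{-z}\ge1-z+z^2/2-z^3/6$. Apply the inequality $z-1\le4z^3/27$ at $z=\zeta^{-1/8}$, and then $\beta\le\tau/2$:
$$
H\le\frac{2\cdot0.434\cdot32}{1.1\cdot27}\,\beta^{4/7}(1-\tau)^{-6/7}\le0.63\,\tau^{4/7}(1-\tau)^{-6/7}. \tag{A.4}
$$
Thus
$$\frac{\bar\eta}{1-\bar\eta}\le R(\tau):=\frac5{12}+0.63\,\tau^{4/7}(1-\tau)^{-6/7}.$$
The function $R$ increases, $R(\tau)(1-\tau)/\tau$ decreases, and $R(3/5)<1.45<3/2$. Hence $\bar\eta\le3/5$ when $\tau\le3/5$, and $\bar\eta\le\tau$ when $\tau\ge3/5$.

*Step 2: $\bar\eta\le\sqrt\tau$.* For $\tau\ge9/25$ this follows from Step 1. Suppose that $\tau<9/25$ and $\bar\eta>\sqrt\tau$. Then $1-\bar\eta\le1-\tau$, so (A.3) and (A.4) give
$$
\sqrt\tau<\bar\eta\le\tfrac58\tau+(1-\bar\eta)H\le\sqrt\tau\,\big(\tfrac58\sqrt\tau+0.63\,\tau^{1/14}\big)<0.97\sqrt\tau ,
$$
a contradiction.

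*Step 3: conclusion.* By (A.3), it suffices to show that
$$G=\tau(1-\tfrac58q)-\bar\eta(A-q)\ge0.$$
If $\bar\eta\le\tau$, then $\bar\eta(A-q)\le\tau(1-q)$, and $G\ge0$. Otherwise $\bar\eta\le3/5$ by Step 1, and we use
$$
G\ge\tau(1-\tfrac58q)-\bar\eta\big(\sqrt\tau(1+q)-q\big).
$$
The right side is affine in $q$. At $q=0$ it is nonnegative by Step 2. At $q=1/2$ it equals $\frac{11}{16}\tau-\frac32\bar\eta\sqrt\tau+\frac12\bar\eta$. This quadratic in $\sqrt\tau$ has discriminant $\frac94\bar\eta(\bar\eta-\frac{11}{18})<0$, so it is positive. ∎

The last lemma makes our lower bound uniform in $K$ and $\alpha$. Put $\psi(s)=\log\mu_s$ and $I(s)=s\psi'(s)-\psi(s)$.

**Lemma A.4.** *For $0<\alpha\le1/2$ and $s>0$,*
$$
\frac{c\alpha}{1+s\alpha}\le\psi''(s)\le\frac{C\alpha}{1+s\alpha}.
$$
*Consequently $s^2\psi''(s)\le CI(s)$, and $I$ increases strictly to infinity.*

*Proof.* We have $\psi''(s)=\operatorname{Var}(\log Y)$, where $Y$ has density proportional to
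$$z^se^{-(z-1)^2/(2\alpha)}(1+e^{-2z/\alpha}),\qquad z>0.$$
Let $z_s\ge1$ solve $z_s^2-z_s=s\alpha$, so that $1+s\alpha\le z_s^2\le1+2s\alpha$. Put $\kappa=\sqrt\alpha/z_s$ and $Y=z_s(1+\kappa X)$. Then $\kappa\le1$ and $s\kappa^2\le1$. Up to normalization and a factor in $[1,2]$, the density of $X$ on $x>-1/\kappa$ is
$$
\exp\big(-x^2/2+s[\log(1+\kappa x)-\kappa x]\big).
$$
This expression is at most $e^{-x^2/2}$ everywhere and at least $e^{-1}$ on $[0,1]$. So the density of $X$ is at most $Ce^{-x^2/2}$ everywhere and at least $c$ on $[0,1]$.

The derivative of $\log(1+\kappa x)$ is at least $\kappa/2$ on $[0,1]$, which gives $\psi''(s)\ge c\kappa^2$. For the upper bound, $|\log(1+\kappa x)|\le2\kappa|x|$ when $\kappa x\ge-1/2$. Hence
$$
\psi''(s)\le\mathbb E\log^2(1+\kappa X)\le C\kappa^2+C\kappa^{-1}e^{-1/(8\kappa^2)}\int_0^{1/2}\log^2z\,dz\le C\kappa^2 .
$$
The remaining claims follow from $I(s)=\int_0^sr\psi''(r)\,dr\ge cs^2\alpha/(1+s\alpha)$. ∎

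### A.2 Proof of Proposition 1

A single vector gives the constant $\mu_s$, and $m\to\infty$ equal vectors give the constant $1$. This proves optimality.

Minkowski's inequality covers $s\ge1$, and Jensen's inequality reduces $s<s_*$ to $s=s_*$. So let $\alpha\le1/2$ and $s_*\le s<1$. Normalize the numbers $\lambda_j=\|a_j\|$ to sum to $1$, and put
$$
V=\sum_jZ_ja_j,\qquad S=\sum_j\lambda_jZ_j,\qquad\tau=\sum_j\lambda_j^2,\qquad\beta=\alpha\tau .
$$
We must show that $\mathbb E\|V\|^s\le F_s(\alpha)$. If $\tau=1$, only one vector is nonzero and equality holds. Assume $\tau<1$. We have $S\sim\mathcal N(1,\beta)$ and
$$
S^2-\|V\|^2=\sum_{i\ne j}d_{ij}Z_iZ_j,\qquad d_{ij}=\lambda_i\lambda_j-\langle a_i,a_j\rangle\ge0 .
$$
We compare $V$ with $S$, and absorb the error into the gap (A.1).

*Step 1: a truncated tangent bound.* As in work on sharp Khintchine inequalities since Haagerup [1981], we start from an integral representation of the power function:
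$$
r^s=C_s\int_0^\infty(1-e^{-tr^2/2})\,t^{-1-s/2}\,dt\quad(r\ge0),\qquad C_s=\frac{s\,2^{s/2-1}}{\Gamma(1-s/2)} .
$$
Put $\eta=t\beta/(1+t\beta)$. Let $t_0$ correspond to $\eta=1-\zeta$, with $\zeta$ as in Lemma A.3. For $t\le t_0$ use
$$e^{-t\|V\|^2/2}\ge e^{-tS^2/2}\Big(1+\frac t2(S^2-\|V\|^2)\Big),$$
and for $t>t_0$ use $e^{-t\|V\|^2/2}\ge0$. This gives
$$
\mathbb E\|V\|^s\le F_s(\beta)+\mathcal E-\frac{C_s}2\sum_{i\ne j}d_{ij}P_{ij}, \tag{A.5}
$$
where
$$
\mathcal E=C_s\int_{t_0}^\infty\mathbb E[e^{-tS^2/2}]\,t^{-1-s/2}\,dt,\qquad P_{ij}=\int_0^{t_0}\mathbb E[Z_iZ_je^{-tS^2/2}]\,t^{-s/2}\,dt .
$$
Both integrals converge absolutely.

*Step 2: $P_{ij}\ge0$.* Completing the square gives $\mathbb Ee^{-tS^2/2}=\sqrt{1-\eta}\,e^{-\eta/(2\beta)}$. Under the law reweighted by $e^{-tS^2/2}$, the vector $(Z_j)$ is Gaussian with means $1-\eta\lambda_j/\tau$ and off-diagonal covariances $-\alpha\eta\lambda_i\lambda_j/\tau$.

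Put $A=\lambda_i+\lambda_j$ and $q=\lambda_i\lambda_j/\tau$. The reweighted mean of $Z_iZ_j$ is then $[\tau-A\eta+q(\eta^2-\beta\eta)]/\tau$. Substituting $t=\eta/(\beta(1-\eta))$,
$$
P_{ij}=\frac{\beta^{s/2-1}}\tau\int_0^{1-\zeta}\big[\tau-A\eta+q(\eta^2-\beta\eta)\big]\,\omega(\eta)\,d\eta .
$$
Since $i\ne j$, we have $q\le1/2$, $A\le1$ and $A^2\le\tau(1+2q)\le\tau(1+q)^2$. Lemma A.3 gives $P_{ij}\ge0$.

*Step 3: the truncation error.* The same substitution and $3/4\le s<1$ give
$$
\begin{aligned}
\mathcal E&=C_s\beta^{s/2}\int_{1-\zeta}^1\eta^{-1-s/2}(1-\eta)^{(s-1)/2}e^{-\eta/(2\beta)}\,d\eta\\
&\le C_s\beta^{s/2}e^{-1/(2\beta)}\,(1-\zeta)^{-3/2}\,e^{\zeta/(2\beta)}\cdot\tfrac87\zeta^{7/8}.
\end{aligned}
$$
By (A.2), $\zeta<0.052$ and $\zeta/(2\beta)\le\zeta^{1/8}/2<0.345$. Hence
$$
\mathcal E\le1.75\,C_s\,\beta^{1+s/2}e^{-1/(2\beta)}(1-\tau)^2 .
$$
Log-convexity of $\Gamma$ gives
$$
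\frac{c_s}{C_s}=\frac{\Gamma(\frac{1+s}2)\,\Gamma(1-\frac s2)}{\sqrt\pi}\ge\frac{\Gamma(3/4)^2}{\sqrt\pi}>0.84 .
$$
Also $\tau(1-\tau)(1+3\beta)\le\tau(1-\tau)(1+\frac32\tau)<0.46$, where the cubic is maximized at $\tau=(1+\sqrt{19})/9$. Since $1.75\cdot0.46<0.84$, the bound (A.1) yields $\mathcal E\le F_s(\alpha)-F_s(\beta)$. Inserting this and Step 2 into (A.5) completes the proof. ∎

### A.3 Proof of Proposition 2

Let $u_k$ and $v_k$ be the pre-activations of layer $k$ without and with dropout. Set $u_0=v_0=x$, with no activation applied at layer $0$. Condition on $D_1,\dots,D_{k-1}$ and apply (5) to $f=\sigma(v_{k-1})$, noting that $\|f\|_n\le\|v_{k-1}\|_n$.

*(iii)* Proposition 1 bounds the conditional mean of $\|v_k\|_n^s$ by
$$\max\{1,\mu_s\}\,\|W_k^*\|_F^s\,\|v_{k-1}\|_n^s.$$
Iterating proves the claim. In (4), widths equal to one give the constant $\mu_s^K$, and widths tending to infinity give the constant $1$.

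For the other two parts, put
$$
b_k=\|x\|_n\prod_{i\le k}\|W_i^*\|_{\rm op},\qquad\delta_k=\frac{\|v_k-u_k\|_n}{b_k},\qquad\gamma_k=\frac{\|v_k\|_n}{b_k}.
$$
Since $\|u_k\|_n\le b_k$, we have $\gamma_k\le1+\delta_k$. Conditionally, $v_k/b_k$ is a Gaussian vector whose covariance has trace at most $\alpha\gamma_{k-1}^2$, by (5). Its mean has norm at most $\gamma_{k-1}$ and lies within distance $\delta_{k-1}$ of $u_k/b_k$.

*(i)* These facts give $\mathbb E\gamma_k^2\le(1+\alpha)^k$ and $\mathbb E\delta_k^2\le\mathbb E\delta_{k-1}^2+\alpha(1+\alpha)^{k-1}$. Summing over $k$ proves the claim. Equality holds in (4) with all widths one.

*(ii)* Let $\phi(\delta)=(1+\delta)^r+(1-\delta)^r$, a polynomial in $\delta^2$ with nonnegative coefficients. Write $\delta=\delta_{k-1}$, $\xi=\sqrt\alpha g$ and $z=(1-\delta)/(1+\delta)$. By Lemma A.1, the conditional mean of $\phi(\delta_k)$ is at most
$$
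\mathbb E_\xi\,\phi\big(\delta+(1+\delta)\xi\big)=(1+\delta)^r\big[\mathbb EZ^r+\mathbb E_\xi(z-\xi)^r\big].
$$
For even $j\le r$, Young's inequality gives $z^{r-j}\le z^r+j/r$. The odd moments of $\xi$ vanish, and $\frac jr\binom rj=\binom{r-1}{j-1}\le\binom r{j-1}$. Therefore
$$
\mathbb E_\xi(z-\xi)^r\le z^r\,\mathbb EZ^r+\sum_{j=1}^{r+1}\binom r{j-1}\mathbb E\xi^j=z^r\,\mathbb EZ^r+\mathbb EZ^{r+1}-\mathbb EZ^r .
$$
The sum is nonnegative, so $\mathbb EZ^r\le\mathbb EZ^{r+1}$. The conditional mean of $\phi(\delta_k)$ is thus at most $\mathbb EZ^{r+1}\,\phi(\delta_{k-1})$. Iterate, using $\phi(0)=2$ and $(1+\delta_K)^r\le\phi(\delta_K)$. ∎

### A.4 Proof of Proposition 3

The two thresholds in (6) are deterministic, so it suffices to treat each separately. The first follows from Proposition 2(i) and Markov's inequality.

For the second, note that
$$
\mathbb EZ^{r+1}=\sum_{i\ge0}\binom{r+1}{2i}\frac{(2i)!}{2^i\,i!}\,\alpha^i\le e^{r(r+1)\alpha/2}.
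$$
By Proposition 2(ii) and Markov's inequality, with probability at least $1-\rho$,
$$
\log(1+\Delta/B_{\rm op})\le\frac{\log(2/\rho)}r+\frac{K\alpha(r+1)}2 .
$$
Choose the even integer $r\in[r_0,r_0+2)$, where $r_0=\sqrt{2\log(2/\rho)/(K\alpha)}$. This gives (6).

For (7), apply Markov's inequality to Proposition 2(iii) at $s=s_*$, and use $\Delta\le B_F+\|h_{W_D^*}\|_n$. ∎

### A.5 Proof of Proposition 4

Write $\Psi=\Psi_{K,\alpha}$. The derivative of $(K\psi(s)+\ell)/s$ has the sign of $KI(s)-\ell$. By Lemma A.4, the minimum is attained at a point $s$ described by one of two cases:
$$
\begin{cases}KI(s)=\ell\ \text{ and }\ \Psi(\ell)=K\psi'(s),&\text{if }\ell\ge KI(s_*),\\[2pt] s=s_*\ \text{ and }\ \Psi(\ell)=\ell/s_*,&\text{if }\ell<KI(s_*).\end{cases} \tag{A.6}
$$
In both cases $\Psi(\ell)\ge\ell/s$, since $\psi(s)\ge0$.

*Upper bound.* Suppose first that $s\le\sqrt\ell$, so that $\Psi(\ell)\ge\sqrt\ell$. Proposition 2(iii) and Markov's inequality give $Q\le1+e^{\Psi(\ell)}$. Hence
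$$\log(1+Q)\le\Psi(\ell)+\log3\le(1+C/\sqrt\ell)\,\Psi(\ell).$$

Now suppose that $s>\sqrt\ell$, where we may assume $\ell\ge36$. Choose the even integer $r\in(s-3,s-1]$. Then $\mathbb EZ^{r+1}\le\mu_s^{(r+1)/s}\le\mu_s$. Proposition 2(ii) and $B_{\rm op}\le B_F$ give
$$
\log(1+Q)\le\frac{K\psi(s)+\ell+\log2}{s-3}\le\frac s{s-3}\Big(1+\frac{\log2}\ell\Big)\Psi(\ell)\le\Big(1+\frac C{\sqrt\ell}\Big)\Psi(\ell).
$$

*Lower bound.* We use $j$ narrow layers followed by wide ones. In the first case of (A.6), take $j=K$. In the second, take $j=\lceil\ell/I(s_*)\rceil\le K$. By convexity of $\psi$,
$$I(s_*)=s_*\psi'(s_*)\le\psi(2)-\psi(1)<1.$$
So in both cases
$$
jI(s)\le\ell+1,\qquad j\psi'(s)\ge\Psi(\ell).
$$

Let $X_j=\sum_{k\le j}\log|Z_k|$, with $Z_k$ i.i.d. $\mathcal N(1,\alpha)$. We apply Cramér's change of measure [Dembo and Zeitouni, 1998]. Under the law with density $e^{sX_j-j\psi(s)}$, the variable $X_j$ has mean $j\psi'(s)$ and variance $j\psi''(s)$. By Chebyshev's inequality, it lies within $d=2\sqrt{j\psi''(s)}$ of this mean with probability at least $3/4$. Under the original law, therefore,
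$$
\Pr\{X_j\ge j\psi'(s)-d\}\ge\tfrac34\,e^{-jI(s)-sd}.
$$
For $\ell\ge1$, Lemma A.4 gives $sd\le C\sqrt\ell$, and hence $d\le C\Psi(\ell)/\sqrt\ell$. So there is an absolute constant $C_1$ such that, for every $\ell\ge1$, some $j\le K$ satisfies
$$
\Pr\big\{X_j\ge(1-C_1/\sqrt\ell)\,\Psi(\ell)\big\}\ge e^{-\ell-C_1\sqrt\ell}.
$$
Apply this with $\ell'=\ell-2C_1\sqrt\ell$ in place of $\ell$. Since $\psi\ge0$ on $[s_*,\infty)$, we have $\Psi(\ell')\ge(\ell'/\ell)\Psi(\ell)$. For $\ell$ larger than an absolute constant, we obtain a $j\le K$ with
$$
\Pr\big\{X_j\ge(1-C/\sqrt\ell)\,\Psi(\ell)\big\}>\rho. \tag{A.7}
$$

In (4), take $m_0=\dots=m_{j-1}=1$ and let $m_j,\dots,m_{K-1}\to\infty$. Then $\sqrt{L(W_D^*)}$ converges in probability to $|Z_1\cdots Z_j-1|\ge e^{X_j}-1$. Fix any
$$t<\exp\big((1-C/\sqrt\ell)\Psi(\ell)\big)-1.$$
By (A.7), the guarantee (3) fails for this $t$ once the widths are large enough. This proves the lower bound.

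For $\tanh$, keep these weights, use the input $\varepsilon\theta_0$, and label it with the network's own output. As $\varepsilon\to0$, the ratio $\sqrt{L(W_D^*)}/B_F$ converges almost surely to its value for the identity activation. So (3) again fails.

Finally, $\Psi_{K,\alpha}(\ell)\le\ell/s_*$, with equality for large $K$ by (A.6). This gives the claim about $\sup_KQ$. ∎

### A.6 Proof of Proposition 5

Let $h(x)=a\max\{w^\top x,0\}$ on $\mathbb R^2$, and take the samples
$$\big((1,1),\,1\big),\qquad\big((1,-1),\,-1\big),\qquad\big((-1,1),\,-1\big).$$
If $a\ge0$, each of the last two samples has squared error at least $1$. If $a<0$, the first sample has squared error at least $1$, and at least one of the other two has output $0$. Thus $L\ge2/3$ for all weights. Equality holds at $a^*=1$, $w^*=(\frac12,\frac12)$.

After dropout, $w=(Z_1,Z_2)/2$ and $a=Z_3$. The outputs on the last two samples sum to $Z_3|Z_1-Z_2|/2$. Applying $(1+z)^2\ge1+2z$ to these two samples gives
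$$
L(W_D^*)-L(W^*)\ge\tfrac13Z_3|Z_1-Z_2| .
$$
As $\alpha\to0$, the right side divided by $\sqrt\alpha$ converges in law to $\frac{\sqrt2}3|g|$, which is almost surely positive. This proves the limit. For this network and fixed $\rho$, the right side of (1) is $O(\alpha)$, which proves the last claim. ∎

### A.7 Proof of Proposition 6

In the notation of Section A.3,
$$
v_k-u_k=(D_kW_k^*)^\top\big(\sigma(v_{k-1})-\sigma(u_{k-1})\big)-\big((I-D_k)W_k^*\big)^\top\sigma(u_{k-1}).
$$
The first term has norm at most $\|W_k^*\|_F\|v_{k-1}-u_{k-1}\|_n$. By (5) and the triangle inequality, the second has expected norm at most $p\|W_k^*\|_F\|u_{k-1}\|_n$. Induction gives $\mathbb E\Delta\le KpB_F$. Since also $\Delta\le2B_F$, Markov's inequality proves the upper bound.

For the lower bound, take (4) with $m_0=\dots=m_{K-1}=m=\lceil2\rho/(Kp)\rceil$. Some unit is dropped with probability
$$1-(1-p)^{Km}\ge1-e^{-2\rho}>\rho.$$
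On that event the output is at most $1-1/m$. Hence $Q_{\rm Ber}\ge1/m\ge\frac14\min\{1,Kp/\rho\}$. ∎
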